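\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\normsq}[1]{\left\|#1\right\|^2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\leos}[1]{\overset{#1}{\le}}
\newcommand{\eqos}[1]{\overset{#1}{=}}

\begin{document}

\title{A Short Convergence Proof for Cascaded Hybrid Vertical Federated Learning via Subspace Descent}
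\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
In cascaded hybrid Vertical Federated Learning (VFL), asynchronous clients train with zeroth-order optimization (ZOO) while the server trains with first-order optimization (FOO). Wang et al.\ showed that the convergence bound of this method involves the dimension of the clients but not that of the server. Their proof estimates the two kinds of update separately, imports a lemma on smoothed functions, and builds a Lyapunov function for the delays. We give a short proof that needs none of these. A whole round is one inexact stochastic gradient step in the subspace spanned by the server's coordinates and the client's random direction, and completing a square in that subspace yields the bound. The proof uses the descent inequality and the covariance of a random unit vector. It improves every constant, doubles the admissible learning rate, and makes the smoothing term linear rather than quadratic in the client dimension. We also correct a power of the Lipschitz constant in the original statement, and show by an example that a correction is necessary.
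\end{abstract}

\section{Introduction}

Vertical Federated Learning (VFL) trains one model on samples whose features are divided among several clients and whose labels belong to a server. With first-order optimization (FOO), the server sends partial derivatives back to the clients~\cite{vafl}. With zeroth-order optimization (ZOO), it sends only loss values, but convergence slows as the model grows~\cite{zoovfl}.

Wang et al.~\cite{wang} proposed to use ZOO on the clients and FOO on the server. Their main theorem \cite[Theorem IV.8]{wang} gives the rate $\mathcal{O}(d_*/\sqrt{T})$ for the average squared gradient over $T$ asynchronous rounds, where $d_*$ is the largest client dimension.

Their proof has three layers. It first quotes several properties of a smoothed loss. It then bounds four terms, two for the server and two for the client, and recombines them. Finally, it removes the delays with a Lyapunov function whose weights solve a recursion. This leads to our question: \textit{Can the server and the client be analyzed in one step, using only the original loss?}

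We show that they can. In a given round, the model moves only along the server's coordinates and one direction in the active client's block. Inside this subspace the algorithm measures \emph{every} partial derivative: those of the server by backpropagation, and the last one by a finite difference. The round is therefore an ordinary stochastic gradient step with an error, and both the finite difference and the delay go into that error.

Our contributions are the following.
\begin{itemize}
\item We prove the convergence theorem of~\cite{wang} from one pathwise inequality and one error estimate. We use no smoothed function and no Lyapunov function, and we never compute the mean of the ZOO estimator.
\item The same argument gives a stronger theorem, with smaller constants, a larger range of learning rates, and a smoothing term of order $d_*$ in place of $d_*^2$.
\item A few more lines, not needed for the theorem, cover the unbounded delays that independent client activation produces.
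\end{itemize}

\textbf{Justification of the Statement:}
The last term of the bound in~\cite{wang} is printed with $L_*^3$, where $L_*$ is the Lipschitz constant of the gradient. The derivation there produces $L_*^2$, and enlarging it to $L_*^3$ tacitly requires $L_*\ge1$. For small $L_*$ the printed inequality is false (Remark~\ref{rem:example}). We prove the version with $L_*^2$ for all $L_*$, and the printed version whenever $L_*\ge 1/(2d_*)$. All references to~\cite{wang} concern its arXiv text.

\section{Related Work}

Earlier work bears on our proof in four ways.

\textbf{Zeroth-Order and Hybrid Training.}
ZOO is commonly analyzed by viewing the estimator as an unbiased gradient of a smoothed loss~\cite{nesterov,gao}, and this is the route taken in~\cite{wang}. A later analysis of asynchronous ZOO-based VFL adds differential privacy and again treats the delay with a Lyapunov function~\cite{dpzv}. The division into ZOO clients and an FOO server has since been analyzed for other protocols, in split learning~\cite{hosl} and split federated learning~\cite{heron,hosfl}.

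\textbf{Subspace Descent} is the closest work in technique. Kozak et al.\ \cite[Lemma 4.1 and Proposition 4.3]{kozak} compare finite differences with the projected gradient and obtain a pathwise descent inequality for a deterministic loss without delays. Rando et al.~\cite{rando} treat stochastic losses, and Ye et al.~\cite{ye} develop a related sketching view. We take this viewpoint from Kozak et al. What we add is the observation that a suitable projection covers the server update, the client update and the random activation together, and that the delay then needs no descent argument of its own.

\textbf{Inexact Gradients.}
Splitting a step into gradient, noise and error, and then completing a square, is a standard device; see Ajalloeian and Stich~\cite{biased}. Their theorem takes bounds on the bias and variance of the estimator as input, obtains them for ZOO from the smoothing results of~\cite{nesterov}, and does not cover delays. We complete the square inside the subspace, before taking expectations, which avoids these inputs.

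\textbf{Asynchrony.}
Lyapunov functions for delayed updates, and analyses of unbounded random delays, appear in~\cite{sun,vafl}. We use only the familiar fact that a stale point differs from the current one by recent steps, as in Lian et al.~\cite{lian}. No result from any of these papers is invoked in our proofs.

\section{Method}

This section recalls the method of~\cite{wang} in the form analyzed there.

\subsection{Problem Definition}
The server has parameters $w_0\in\R^{d_0}$, and client $m\in[M]$ has parameters $w_m\in\R^{d_m}$. Write $\bw=(w_1,\dots,w_M)$ and $z=(w_0,\bw)$. The objective is
\begin{equation}\label{eq:problem}
f(z)=\frac1n\sum_{i=1}^n f_i(z).
\end{equation}
In VFL, $f_i$ is the regularized loss of the server model applied to the clients' embeddings of sample $i$. The proof does not use this composite form. We write $y_m$ for block $m$ of a vector $y$, and $\nabla_m$ for the gradient in that block. A vector in one block is padded with zeros when needed.

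\subsection{Asynchronous Updates}
Round $t$ draws a client $m_t$ and a sample $i_t$, independently of each other and of the past. The loss is evaluated at the stale point
\begin{equation}\label{eq:stale}
\tz^t=\Big(w_0^t,\;w_1^{t-\tau^t_{i_t,1}},\dots,w_M^{t-\tau^t_{i_t,M}}\Big),
\end{equation}
with the convention $z^t=z^0$ for $t<0$. The delays $\tau^t_{i,m}$ are nonnegative integers that may depend on the past, on $m_t$ and on $i_t$. In particular, the active client's block may be fresh. One example is the counter of~\cite{wang},
\begin{equation}\label{eq:counter}
\tau^{t+1}_{i,m}=\begin{cases}1,&(m,i)=(m_t,i_t),\\ \tau^t_{i,m}+1,&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Algorithm}
Conditionally on all of the above, the active client $m=m_t$ draws $u_t$ uniformly from the unit sphere of $\R^{d_m}$. This is the distribution for which the theorem of~\cite{wang} is derived (see its Lemma A.1). With a smoothing parameter $\mu_m>0$, the client forms
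\begin{equation}\label{eq:quotient}
\delta_t=\frac{f_{i_t}(\tz^t+\mu_m u_t)-f_{i_t}(\tz^t)}{\mu_m}.
\end{equation}
Algorithm~\ref{algo} lists the updates, with a common learning rate $\eta$.

\begin{algorithm}[htbp]
\caption{Cascaded hybrid VFL of Wang et al.~\cite{wang}}\label{algo}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Draw $m=m_t$ and $i=i_t$, and form $\tz^t$ by Eq.~\ref{eq:stale}
\STATE Draw $u_t$, and form $\delta_t$ by Eq.~\ref{eq:quotient}
\STATE \textbf{Client} $m$ (ZOO): $w_m^{t+1}=w_m^t-\eta\, d_m\delta_t u_t$
\STATE \textbf{Server} (FOO): $w_0^{t+1}=w_0^t-\eta\nabla_0 f_i(\tz^t)$
\STATE The other clients keep their parameters
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\subsection{Theoretical Difficulty}
In the full parameter space, the two updates look very different. The client's vector $d_m\delta_tu_t$ is typically far from its block gradient, so one is led to study its mean and variance. The scalar $\delta_t$, however, is always within $L_*\mu_m/2$ of a directional derivative of $f_{i_t}$ at $\tz^t$. We therefore treat it as one more coordinate next to the server's partial derivatives. After this change of coordinates, the hybrid structure plays no further role in the descent argument.

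\subsection{Assumptions}
We keep the seven assumptions of~\cite{wang} in their original order, and state each with the constant that enters the theorem. Assumptions~\ref{as:lower}--\ref{as:var} are the usual ones for nonconvex stochastic optimization.

\begin{assumption}\label{as:lower}
\textbf{Lower Bound:} $f^*=\inf_z f(z)>-\infty$.
\end{assumption}

\begin{assumption}\label{as:smooth}
\textbf{Lipschitz Gradient:} Every $\nabla f_i$ is $L_*$-Lipschitz, where $L_*>0$.
\end{assumption}

\begin{assumption}\label{as:unbiased}
\textbf{Unbiased Gradient:} $\E_i\nabla f_i(z)=\nabla f(z)$ for all $z$.
\end{assumption}

\begin{assumption}\label{as:var}
\textbf{Bounded Variance:} For all $z$ and all $0\le m\le M$,
\[
\E_i\normsq{\nabla_m f_i(z)-\nabla_m f(z)}\le\sigma_*^2 .
\]
\end{assumption}

The next assumption is written in~\cite{wang} for a function denoted $h_m$, and is applied in its proof to the client gradients of $f_i$. We state it as it is applied.

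\begin{assumption}\label{as:grad}
\textbf{Bounded Client Gradient:} $\norm{\nabla_m f_i(z)}\le G_*$ for all $z$, all $i$ and all $m\in[M]$.
\end{assumption}

The last two assumptions concern asynchrony.

\begin{assumption}\label{as:client}
\textbf{Independent Client:} Given the past, $m_t=m$ with probability $p_m>0$. We put $p_*=1/\min_m p_m$.
\end{assumption}

\begin{assumption}\label{as:delay}
\textbf{Bounded Delay:} There is an integer $\tau$ with $\tau^t_{i,m}\le\tau$ for all $t$, $i$ and $m$.
\end{assumption}

\subsection{Theorems}
Let $d_*=\max_{m\in[M]}d_m$ and $\mu_*=\max_{m\in[M]}\mu_m$, and put
\[
\Delta=\E\big[f(z^0)-f^*\big],\qquad
R_T=\frac1T\sum_{t=0}^{T-1}\E\normsq{\nabla f(z^t)}.
\]
The proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lower}--\ref{as:delay} hold, and let $0<\eta\le\frac{1}{2L_*d_*}$. For every $T\ge1$, Algorithm~\ref{algo} satisfies
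\begin{align}
R_T\le{}&\frac{2p_*\Delta}{T\eta}+4\eta\,p_*L_*d_*\sigma_*^2\nonumber\\
&+\eta^2p_*\tau^2\big(4L_*^2d_*G_*^2+L_*^4\mu_*^2d_*^2\big)\nonumber\\
&+\tfrac12\mu_*^2p_*L_*^2d_* .\label{eq:main}
\end{align}
\end{theorem}

\begin{corollary}[Theorem IV.8 of~\cite{wang}]\label{cor:source}
Under the same hypotheses, and so in particular for $\eta\le\frac1{4L_*d_*}$,
\begin{align}
R_T\le{}&\frac{4p_*\Delta}{T\eta}+\eta\,p_*\big(4L_*\sigma_*^2+8L_*d_*\sigma_*^2+L_*^3\mu_*^2d_*^2\big)\nonumber\\
&+\eta^2p_*\tau^2\big(18L_*^2d_*G_*^2+5L_*^4\mu_*^2d_*^2\big)\nonumber\\
&+\mu_*^2p_*L_*^{\kappa}d_*^2\label{eq:source}
\end{align}
holds with $\kappa=2$. If $L_*d_*\ge\frac12$, it also holds with $\kappa=3$, which is the inequality printed in~\cite{wang}.
\end{corollary}

\begin{remark}\label{rem:example}
The case $\kappa=3$ needs a lower bound on $L_*$. Take $M=n=d_1=1$, $f(z)=L_*(1+\sin w_1)$, $\mu_1=2\pi$ and $z^0=0$. All assumptions hold with $\sigma_*=0$, $G_*=L_*$ and $p_*=\tau=1$. Since $u_t=\pm1$, periodicity gives $\delta_t=0$. Hence the iterates never move, and $R_T=L_*^2$. With $\eta=1/\sqrt T$ and $T\to\infty$, the right side of Eq.~\ref{eq:source} for $\kappa=3$ tends to $4\pi^2L_*^3$. This is smaller than $L_*^2$ when $L_*<1/(4\pi^2)$.
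\end{remark}

\begin{corollary}\label{cor:rate}
Under Assumptions~\ref{as:lower}--\ref{as:delay}, if $T\ge4L_*^2d_*^2$ and $\eta=\mu_*=1/\sqrt T$, then
\begin{align*}
R_T\le{}&\frac{p_*}{\sqrt T}\big(2\Delta+4L_*d_*\sigma_*^2\big)\\
&+\frac{p_*L_*^2d_*}{T}\Big(4\tau^2G_*^2+\frac12\Big)+\frac{p_*\tau^2L_*^4d_*^2}{T^2}.
\end{align*}
\end{corollary}

\begin{remark}
The last term is at most $p_*\tau^2L_*^2/(4T)$. We thus recover the rate $\mathcal O(d_*/\sqrt T)$ of~\cite{wang}, in which the server dimension $d_0$ does not appear.
\end{remark}

Assumption~\ref{as:delay} is an idealization for the counter in Eq.~\ref{eq:counter}. When $M\ge2$, independent activation leaves a client idle for any given number of rounds with positive probability. The following supplement dispenses with that assumption.

\begin{corollary}\label{cor:counter}
Let Assumptions~\ref{as:lower}--\ref{as:client} hold and let $0<\eta\le\frac1{2L_*d_*}$. If the samples are drawn uniformly and the delays follow Eq.~\ref{eq:counter}, then Eq.~\ref{eq:main} holds with $2np_*$ in place of $\tau$.
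\end{corollary}

\section{Limitations and Discussions}

\begin{table}[tbp]
\centering
\caption{Comparison of the Two Proofs}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
&Wang et al.~\cite{wang}&Ours\\
\midrule
Imported smoothing lemma&yes&no\\
Lyapunov function&yes&no\\
Server and client descent&separate&joint\\
Stated bound on $\eta L_*d_*$&$1/4$&$1/2$\\
Factor of $\mu_*^2p_*L_*^2$&$d_*^2$&$d_*/2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the two proofs. Completing the square also settles a point about the learning rate. The argument of~\cite{wang} uses $\frac12\eta-2L_*d_*\eta^2\ge\frac14\eta$, which requires $\eta\le1/(8L_*d_*)$. Theorem~\ref{thm:main} covers the whole range stated there.

Our analysis shares two limitations with the original one. First, it concerns spherical directions. Gaussian directions are mentioned in~\cite{wang} as an option for the algorithm, but neither proof treats them. Second, although $d_0$ is absent from the bound, quantities such as $L_*$ and $\sigma_*$ may change with the server model. The security analysis and the experiments of~\cite{wang} are outside our scope.

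\section{Conclusions}
A round of cascaded hybrid VFL is an inexact stochastic gradient step in a random subspace of dimension $d_0+1$. From this description, the convergence theorem of Wang et al.\ follows by completing one square and bounding one error term, and it comes with better constants.

\onecolumn
\appendices

\section{Convergence Analysis}

\subsection{Notation}
We drop the star from $L_*,d_*,\mu_*,\sigma_*,G_*$ and put $\varepsilon=\frac12L\mu\sqrt d$. By conditioning, we may take $z^0$ to be fixed. Each iterate is then a bounded random vector, so all expectations below are finite. Assumption~\ref{as:smooth} gives the usual descent inequality, by integration along a segment: for $h=f$ or $h=f_i$,
\begin{equation}\label{eq:taylor}
\big|h(z+y)-h(z)-\ip{\nabla h(z)}{y}\big|\le\tfrac L2\normsq{y}.
\end{equation}

\subsection{Write the round as one step}
Fix a round $t$, and write $m=m_t$, $i=i_t$, $v=\sqrt{d_m}\,u_t$ and $s=\sqrt{d_m}\,\delta_t$. Define a linear map $A$ into $\R^{d_0+1}$ and a vector $q\in\R^{d_0+1}$ by
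\[
Ay=\big(y_0,\ \ip{v}{y_m}\big),\qquad q=\big(\nabla_0f_i(\tz^t),\ s\big).
\]
The vector $A^\top q$ has $\nabla_0f_i(\tz^t)$ in block $0$, has $sv=d_m\delta_tu_t$ in block $m$, and is zero elsewhere. Since $\normsq v=d_m\le d$,
\begin{equation}\label{eq:step}
z^{t+1}=z^t-\eta A^\top q,\qquad \normsq{A^\top q}\le d\normsq q .
\end{equation}
Eq.~\ref{eq:taylor} with $y=\mu_mu_t$ bounds the error of the finite difference:
\begin{equation}\label{eq:fd}
\norm{q-A\nabla f_i(\tz^t)}=\big|s-\ip{v}{\nabla_mf_i(\tz^t)}\big|\le\varepsilon .
\end{equation}
Let $\E_u$ average over $u_t$ alone. By symmetry $\E_u[vv^\top]$ is a multiple of the identity on $\R^{d_m}$, and its trace is $d_m$. Hence, for every $y$ determined before $u_t$ is drawn,
\begin{equation}\label{eq:iso}
\E_u\ip{v}{y_m}^2=\normsq{y_m},\qquad \E_u\normsq{Ay}=\normsq{y_0}+\normsq{y_m}\le\normsq y .
\end{equation}

\subsection{Bound the change of the loss}
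Split $q=a+\xi+e$ into gradient, sampling noise and error:
\[
a=A\nabla f(z^t),\qquad \xi=A\big(\nabla f_i(z^t)-\nabla f(z^t)\big),\qquad e=q-A\nabla f_i(z^t).
\]
For every outcome of the random draws,
\begin{align}
f(z^{t+1})-f(z^t)
&\leos{1)}-\eta\ip aq+\tfrac12Ld\eta^2\normsq q\nonumber\\
&\leos{2)}-\eta\ip{a}{a+e}+\tfrac\eta2\normsq{a+e}-\eta\ip a\xi+Ld\eta^2\normsq\xi\nonumber\\
&\eqos{3)}-\tfrac\eta2\normsq a+\tfrac\eta2\normsq e-\eta\ip a\xi+Ld\eta^2\normsq\xi,\label{eq:path}
\end{align}
where 1) follows from Eqs.~\ref{eq:taylor} and~\ref{eq:step}, 2) uses $\normsq q\le2\normsq{a+e}+2\normsq\xi$ and $Ld\eta\le\frac12$, and 3) completes the square.

The sample $i$ is independent of $(z^t,m,u_t)$, so $\E\ip a\xi=0$ by Assumption~\ref{as:unbiased}. Eq.~\ref{eq:iso} with Assumptions~\ref{as:var} and~\ref{as:client} gives
\[
\E\normsq\xi\le2\sigma^2,\qquad
\E\normsq a=\E\normsq{\nabla_0f(z^t)}+\sum_{j=1}^Mp_j\,\E\normsq{\nabla_jf(z^t)}\ge\frac1{p_*}\E\normsq{\nabla f(z^t)}.
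\]
Taking expectations in Eq.~\ref{eq:path} and multiplying by $2/\eta$, we obtain
\begin{equation}\label{eq:round}
\frac1{p_*}\E\normsq{\nabla f(z^t)}\le\frac2\eta\,\E\big[f(z^t)-f(z^{t+1})\big]+4\eta Ld\sigma^2+\E\normsq e .
\end{equation}

\subsection{Bound the error}
The active client moves by $-\eta sv$. By Eqs.~\ref{eq:fd} and~\ref{eq:iso} and Assumption~\ref{as:grad}, every round satisfies
\begin{equation}\label{eq:move}
\E\normsq{\bw^{t+1}-\bw^t}\le\eta^2d\,\E[s^2]\le2\eta^2d\,(G^2+\varepsilon^2)=:B .
\end{equation}
The server block of $z^t-\tz^t$ is zero, and each client block is a sum of increments of that block from the last $\tau$ rounds. The Cauchy--Schwarz inequality in each block gives
\begin{equation}\label{eq:drift}
\E\normsq{z^t-\tz^t}\le\tau\sum_{k=1}^{\tau}\E\normsq{\bw^{t-k+1}-\bw^{t-k}}\le\tau^2B .
\end{equation}
Since $e=\big(q-A\nabla f_i(\tz^t)\big)+A\big(\nabla f_i(\tz^t)-\nabla f_i(z^t)\big)$, we get
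\begin{equation}\label{eq:error}
\E\normsq e\leos{1)}2\varepsilon^2+2L^2\,\E\normsq{z^t-\tz^t}
\leos{2)}\tfrac12\mu^2L^2d+\eta^2\tau^2\big(4L^2dG^2+L^4\mu^2d^2\big),
\end{equation}
where 1) uses Eqs.~\ref{eq:fd} and~\ref{eq:iso} and Assumption~\ref{as:smooth}, and 2) inserts Eq.~\ref{eq:drift} and the values of $B$ and $\varepsilon$.

\subsection{Sum over the rounds}
Insert Eq.~\ref{eq:error} into Eq.~\ref{eq:round} and average over $t=0,\dots,T-1$. The differences of the loss telescope to $\E[f(z^0)-f(z^T)]$, which is at most $\Delta$ by Assumption~\ref{as:lower}. Multiplying by $p_*$ gives Eq.~\ref{eq:main} and proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Proofs of the Corollaries}

\subsection{The original bound and the rate}
Each term of Eq.~\ref{eq:main} is at most the corresponding term of Eq.~\ref{eq:source}. For the last term this amounts to $\frac12L^2d\le L^\kappa d^2$, which always holds for $\kappa=2$, and holds for $\kappa=3$ when $Ld\ge\frac12$. This proves Corollary~\ref{cor:source}.

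Corollary~\ref{cor:rate} is Eq.~\ref{eq:main} with $\eta=\mu=1/\sqrt T$, and this learning rate is admissible because $T\ge4L^2d^2$.\hfill$\blacksquare$

\subsection{Unbounded delays}
Assumption~\ref{as:delay} was used only in Eq.~\ref{eq:drift}. For Corollary~\ref{cor:counter} it therefore suffices to show that $\E\normsq{z^t-\tz^t}\le(2/\rho)^2B$, where $\rho=1/(np_*)$.

For $1\le k\le t$, let $Y_k$ be the increment $\bw^{t-k+1}-\bw^{t-k}$ with block $j$ set to zero unless $\tau^t_{i_t,j}\ge k$. Then $z^t-\tz^t=\sum_{k=1}^tY_k$. By Eq.~\ref{eq:counter}, block $j$ is kept only on the event that $(m_r,i_r)\ne(j,i_t)$ for all $t-k<r<t$. This event depends only on the clients and samples drawn after round $t-k$, so it is independent of the increment. Its probability is $(1-p_j/n)^{k-1}\le(1-\rho)^{k-1}$. Hence $\E\normsq{Y_k}\le(1-\rho)^{k-1}B$ by Eq.~\ref{eq:move}. Minkowski's inequality and $\sqrt{1-\rho}\le1-\rho/2$ now give
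\[
\Big(\E\normsq{z^t-\tz^t}\Big)^{1/2}\le\sqrt B\,\sum_{k\ge1}\Big(1-\frac\rho2\Big)^{k-1}=\frac{2\sqrt B}{\rho}.
\]
This proves Corollary~\ref{cor:counter}.\hfill$\blacksquare$

\end{document}
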